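# The Complexity of Bounded-Width PERT/CPM Networks with Design Aspects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component retrieval problem of printed circuit board assembly is a special case of the following problem: choose one alternative at each node of a distinguished path in a layered PERT/CPM network, so that the longest path becomes as short as possible. We study networks with any fixed number $k$ of events per layer and arbitrary integer arc lengths. Their difficulty is governed by the *braid number*, the largest number of times that two node-disjoint paths can take turns on the distinguished path. If this number is at most $b\ge1$, forward dynamic programming solves instances of size $N$ in time $N^{O((b\log N)^{k-1})}$. Conversely, every network with braid number $b$ can encode Partition with about $b/2$ numbers. Hence, for every periodic network structure, the problem is either NP-hard or solvable in quasi-polynomial time.

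A bounded braid number does not in general give polynomial time. Under the Exponential Time Hypothesis, for each fixed $h\ge1$, networks of width at most $2h+2$ and braid number at most $4h+1$ admit no $N^{o(\log^hN)}$ algorithm. These problems are therefore neither polynomial nor NP-hard, unless the hypothesis fails.

**Key Words:** PCB assembly, PERT/CPM, dynamic programming, quasi-polynomial complexity

## 1. Introduction

A placement machine consists of several devices that work concurrently and wait for one another at prescribed moments. When a component type occupies more than one feeder slot, the planner must decide which slot serves each placement. Bard, Clayton, and Feo (1994) studied this *component retrieval problem* (CRP). Crama, Flippo, van de Klundert, and Spieksma (1996) recast it as the choice of a design that minimizes the longest path of a PERT/CPM network. They proved it polynomially solvable under a Monge-like inequality satisfied by Fuji CP machines, and NP-hard without that inequality.

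Both results concern networks with two events per layer. They leave open what makes the problem hard for a machine with other devices and other precedence relations. We address this question for all layered networks of bounded width in which the choices lie along one path. To our knowledge, no classification of these networks has been published.

Section 2 defines the model and the braid number, which depends on the precedence relations alone. Section 3 describes a forward dynamic program that keeps all undominated vectors of event times. Section 4 proves that, at fixed width, it runs in quasi-polynomial time whenever the braid number is polylogarithmic (Theorem 1). No inequality on the arc lengths is assumed. Section 5 shows that long braids always cause hardness (Theorem 2) and derives the classification.

Section 6 shows that quasi-polynomial time cannot be avoided. We use the Exponential Time Hypothesis (ETH), which implies that 3-SAT with $\ell$ variables cannot be solved in time $2^{o(\ell)}$ (Impagliazzo, Paturi, and Zane 2001). Under ETH, the power of $\log N$ in the exponent must grow linearly with the width (Theorem 3). For a design path with a fixed number $d\ge4$ of outside events, the upper and lower bounds meet at $N^{\Theta(\log N)}$ (Theorem 4).

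Dynamic programming with dominance is classical, as are examples with exponentially many undominated vectors (Hansen 1980). Mode selection is known to be NP-hard in other models, for instance with a budget (De et al. 1997) or with sequencing decisions (Chen, van der Gaast, and Zhang 2026). The closest techniques come from parametric shortest paths, where $n^{\Theta(\log n)}$ breakpoints occur (Gusfield 1980; Carstensen 1983; see also Foschini, Hershberger, and Suri 2014, and Gajjar and Radhakrishnan 2019). Lemma 2 adapts Gusfield's halving argument. Lemma 5 shares with Carstensen's construction the use of a constant number of copies per level of recursion. Theorem 2 extends the two interlaced paths in the hardness proof of Crama et al. (1996).

## 2. The network model

**Definition 1 (Skeleton):** A *skeleton* is a directed graph with layers $L_0,\dots,L_n$ in which every arc leads from one layer to the next. Each $L_i$ contains one *design node* $g_i$; its other nodes are *fixed*. The nodes $g_0,\dots,g_n$ form a path, the *design path*, and every node is reachable from $g_0$. The *width* is $\max_i|L_i|$.

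**Definition 2 (Design problem):** An instance consists of a skeleton, a nonempty set $G_i$ of *alternatives* for each $g_i$, and integer arc lengths. The length of an arc is a table indexed by the alternatives at its design endpoints. A *selection* picks one alternative from each $G_i$. Its *makespan* is the length of a longest path from $g_0$ to $g_n$. The problem is to find a selection of minimum makespan.

We write $m=\max_i|G_i|$, let $N$ be the input size, and assume $n\ge2$. Negative lengths are only a convenience, since adding a constant to all arcs shifts all makespans equally.

**Definition 3 (Braid number):** Given two node-disjoint directed paths, list their design nodes in the order of the layers. A *switch* is a pair of consecutive members of this list that lie on different paths. The *braid number* is the maximum number of switches over all such pairs of paths.

A pair attaining the maximum can be found in polynomial time. Scan the layers, recording the positions of both paths and which of them last visited a design node.

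Two examples illustrate the definition. The abstract CRP graph has layers $\{g_i,p_i\}$, for the grip and place events, and all four arcs between consecutive layers. Two paths can exchange positions at every step, so its braid number is linear in $n$.

In the actual Fuji machine, gripping and placing interact only through the carousel. To represent this, insert a layer $\{g_i',c_i,p_i'\}$ after each original layer. The design node $g_i'$ selects the next slot, $c_i$ is the start of the rotation, and $p_i'$ is the start of the table movement. The arcs are

$$g_i\to g_i'\to g_{i+1},\qquad p_i\to p_i'\to p_{i+1},\qquad \{g_i,p_i\}\to c_i\to\{g_{i+1},p_{i+1}\}.$$

If each layer is ordered $g,c,p$, no two arcs cross. Two disjoint paths therefore keep their order, and only one of them can visit design nodes in their common layers. The braid number is at most 2.

## 3. The design problem and forward dynamic programming

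Our analysis cuts pieces out of a network and treats the times imposed on them as parameters. We introduce the dynamic programming notions in that generality.

**Definition 4 (Parametric network):** A *parametric network* is a layered graph with one design node per layer, with alternatives and lengths as above, and with $d$ additional nodes called *parameters*. A *release parameter* has only outgoing arcs, and a *deadline parameter* has only incoming arcs. These arcs may join parameters to nodes in any layer. Every node in a layer must be reachable from a release parameter. Width and braid number refer to the layered part only.

Fix times $\theta\in\mathbb R^d$ for the parameters, and consider a partial selection for layers $0,\dots,j$. A *schedule* assigns times to the nodes of these layers so that

$$\text{time of tail}+\text{length}\le\text{time of head}$$

for every arc among these nodes and the parameters. The partial selection is *feasible* if it has a schedule. It then has an earliest schedule $t$, given by longest paths. An arc or path is *tight* if its length equals the difference of $t$ between its ends. Every node of these layers has a tight incoming arc.

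The *state* of a feasible partial selection is the vector $(t(v))_{v\in L_j}$. The selection and its state are *efficient* if the state is componentwise minimal among feasible partial selections with the same last alternative. The selection is *regular* if all its initial segments, including itself, are efficient.

**Lemma 1:** For every feasible partial selection there is a regular one with the same last alternative and a state that is no larger.

*Proof.* First pass to an efficient selection with a state that is no larger. By induction, replace its segment up to layer $j-1$ by a regular one with the same last alternative and no larger state. This preserves feasibility and does not increase the state in layer $j$. ■

An instance of the design problem is a parametric network with one release parameter, of value 0, joined to $g_0$ by an arc of length 0. By Lemma 1, the following procedure computes its efficient states.

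**Procedure FORWARD**

1. For every $a\in G_0$, set $S(0,a)=\{(0)\}$.
2. For $j=1,\dots,n$ and $a\in G_j$, extend by $a$ every state in every set $S(j-1,a')$. Let $S(j,a)$ consist of the minimal vectors obtained.
3. Find a state in layer $n$ with the smallest entry at $g_n$, and trace back its selection.

The running time is polynomial in $N$ and the number of efficient states.

## 4. A bound on the number of efficient states

We first analyze a problem in which a single time is carried from layer to layer. We then reduce the general problem to this one by induction on the width.

### 4.1. Paths with moving time windows

A *window graph* is a layered graph with a source $o$, a sink $z$, and a real variable $x_v$ for each node $v$. Each arc $(u,v)$ carries inequalities

$$y+c\le y',\qquad y\in\{x_u,\theta_1,\dots,\theta_d\},\quad y'\in\{x_v,\theta_1,\dots,\theta_d\},\quad c\in\mathbb Z. \tag{1}$$

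Let $E_v(\theta)$ be the infimum of $x_v$ over all $o$–$v$ paths and all solutions of the inequalities along the path. It is $+\infty$ if there is no solution.

A finite sequence of vectors $\theta$ is *monotone* if each difference $\theta_\alpha-\theta_\beta$ is nondecreasing or nonincreasing along it. A *piece* of $E_v$ is a run of consecutive terms on which $E_v$ is always $+\infty$, or always equals $\theta_\alpha+c$ for one $\alpha$ and one integer $c$.

**Lemma 2:** Consider a window graph with at most $A$ arcs and $H+1$ layers. Any monotone sequence on which $E_z>-\infty$ splits into at most

$$(11d^4A^2)^{1+\lceil\log_2H\rceil}$$

pieces of $E_z$.

*Proof.* We may assume that every arc carries exactly one inequality for each pair $(y,y')$. Indeed, weaker inequalities can be dropped. Missing ones can be added with constants so negative that none of the finitely many values of $E_z$ changes. Now $E_o=-\infty$, and $E_v>-\infty$ for $v\ne o$.

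Write the inequalities of an arc $(u,v)$ as

$$x_u+\ell\le x_v,\qquad \theta_\alpha+r_\alpha\le x_v,\qquad x_u+q_\beta\le\theta_\beta,\qquad \theta_\alpha+p_{\alpha\beta}\le\theta_\beta .$$

Call the arc *open* if the last two groups hold with $x_u=E_u$. Then $E_v$ is the minimum, over open arcs $(u,v)$, of

$$\max\{E_u+\ell,\ \max_\alpha(\theta_\alpha+r_\alpha)\}. \tag{2}$$

Whether an arc is open, and which term attains (2), is determined by at most $2d^2$ comparisons of the form $\theta_\alpha+c\le\theta_\beta$ and $2d$ comparisons of the form

$$E_u+c\le\theta_\beta. \tag{3}$$

A comparison of the first kind changes its truth value at most once along the sequence.

We use induction on $H$. Let $K$ be the asserted bound for $\lceil H/2\rceil$, or let $K=1$ if $H=1$. We claim that (3) changes at most $4AK$ times. It never changes for $u=o$. If $u\neq o$ lies in a layer up to $\lceil H/2\rceil$, then $E_u$ has at most $K$ pieces, and the claim follows.

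Otherwise, for each node $y$ in layer $\lceil H/2\rceil$, let $F_y$ be the supremum of $x_y$ over solutions along $y$–$u$ paths that also satisfy $x_u+c\le\theta_\beta$. Note that $F_y<+\infty$. Put the extra inequality on a new last arc, reverse all arcs, and negate all variables and parameters. This expresses $-F_y$ as the function of a window graph with at most $A$ arcs and at most $\lceil H/2\rceil+1$ layers. Thus both $E_y$ and $F_y$ have at most $K$ pieces.

Comparison (3) holds exactly when $E_y\le F_y$ for some $y$. For each $y$, the two partitions into pieces have a common refinement into at most $2K$ runs. Within each run, the inequality $E_y\le F_y$ changes at most once. This proves the claim.

The sequence therefore splits into at most

$$1+2d^2A+8dA^2K\le11d^2A^2K$$

runs on which no comparison changes. On such a run, (2) and induction over the layers give $E_z=\min_\alpha(\theta_\alpha+c_\alpha)$, with constants $c_\alpha\in\mathbb Z\cup\{+\infty\}$. By monotonicity, this function has at most $d^2$ pieces. ■

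### 4.2. The shape of an efficient state

Let $u$ be a node in the last layer of a parametric network. Denote by $\tau_u(\theta)$ the minimum of $t(u)$ over all feasible selections, or $+\infty$ if there is none.

**Definition 5 (Label set):** A *label* for $u$ is a pair $(\alpha,\delta)$, where $\alpha$ is a release parameter and $\delta$ is the length of an $\alpha$–$u$ path under some selection. A *label set* is a set $\Lambda$ of labels such that, whenever $\tau_u(\theta)$ is finite, it equals $\theta_\alpha+\delta$ for some $(\alpha,\delta)\in\Lambda$.

Fix $n$, $m$, and $b\ge1$. In the rest of this section, networks have at most $n+1$ layers, at most $m$ alternatives per layer, and braid number at most $b$. Let $\lambda(w,d)$ be the largest size of a smallest label set over networks of width at most $w$ with at most $d$ parameters. Constants hidden in $O(\cdot)$ depend only on $w$ and $d$.

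**Lemma 3:** For every network of width at most $w$ with $d$ parameters, there is a set $\Delta$ of integers, independent of $\theta$, with the following property. For each efficient state there is a real $x$ such that every entry has the form

$$x+\delta\quad\text{or}\quad\theta_\alpha+\delta,\qquad\delta\in\Delta. \tag{4}$$

For $w=1$ we can take $\Delta=\{0\}$. For $w\ge2$,

$$\log|\Delta|=O\big(b\,[\log(mn)+\log\lambda(w-1,d+2w)]\big). \tag{5}$$

*Proof.* The case $w=1$ is immediate, so let $w\ge2$.

*Step 1: Subnetworks.* Call a path *fixed* if all its nodes are fixed. For each pair of nodes joined by a fixed path, choose one longest fixed path in advance.

Let $Q$ be a chosen path from $q\in L_i$ to a node of $L_j$, with $i<j$. Restrict the network to layers $i,\dots,j$, prescribe the alternatives in layers $i$ and $j$, and delete $Q$. Keep the original parameters and add the following ones.

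- Each remaining node of $L_i$ gets its own release parameter, and each remaining node of $L_j$ gets its own deadline parameter. They are attached by arcs of length 0.
- One release parameter and one deadline parameter replace $Q$. Suppose a node of $Q$ is at distance $c$ from $q$ along $Q$. Its arcs to remaining nodes now leave the release parameter, with lengths increased by $c$. Its arcs from remaining nodes now enter the deadline parameter, with lengths decreased by $c$.

This subnetwork has width at most $w-1$, braid number at most $b$, and at most $d+2w$ parameters. There are $O(m^2n^2)$ such subnetworks. Choose a smallest label set for each node in the last layer of each of them.

Let $\Gamma$ contain 0, all possible arc lengths, the lengths of the chosen paths, and all numbers $\delta$ in these label sets. Let $\Delta$ consist of all signed sums of at most $4(b+1)$ members of $\Gamma$. Then (5) holds.

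*Step 2: Moving back along a tight fixed path.* By Lemma 1, the given state belongs to a regular selection. Let $t$ be its earliest schedule. Suppose the chosen path $Q$ is tight, and let $u\in L_j\setminus Q$. Take the subnetwork with the alternatives actually selected in layers $i$ and $j$. Give both parameters replacing $Q$ the value $t(q)$, and give each other new parameter the time of its node.

In this subnetwork, $\tau_u=t(u)$. Certainly $\tau_u\le t(u)$, because $t$ is a schedule. Suppose another feasible selection reached $u$ earlier. Use it in layers $i+1,\dots,j$, and retain the times $t$ on $Q$ and in layers $0,\dots,i$. The result is a schedule in the original network. Its times in $L_j$ are no larger than before, and the time at $u$ is smaller. This contradicts efficiency up to layer $j$.

Applying the label set of $u$, we obtain one of three cases, each with $\delta\in\Gamma$:

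1. $t(u)=\theta_\alpha+\delta$ for an original parameter $\alpha$.
2. $t(u)=t(q)+\delta$.
3. $t(u)=t(v)+\delta$ for some $v\in L_i\setminus\{q\}$, and a $v$–$u$ path avoiding $Q$ has length $\delta$ under some selection.

*Step 3: Tracing two entries.* Put tokens on two distinct nodes of the state's layer, and move them backward in rounds. Suppose they occupy $u,u'\in L_j$. At least one of these nodes is fixed. Among tight fixed paths ending at either token, take one, $Q$, that starts in the earliest possible layer $i$. Say it runs from $q$ to $u'$. A tight path is a longest path between its ends, so we may take $Q$ to be the chosen one.

If $i=j$, put $v=u$. Otherwise apply Step 2. In cases 1 and 2, stop. In case 3, move the tokens to $v$ and $q$ along the two disjoint paths obtained.

Next follow a tight incoming arc backward from each of $v$ and $q$. Stop if either arc comes from a parameter, or if both come from the same node. Otherwise the round is *complete*, and the tokens occupy distinct nodes of $L_{i-1}$.

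In a complete round, both tokens visit a design node in layers $i-1,\dots,j$. Otherwise one token would traverse a fixed path. Its length would not depend on the selection, so it would be tight for $t$, contrary to the choice of $i$.

The tokens trace node-disjoint paths, and each complete round contains a switch. These switches are distinct, since the ranges of two rounds share at most one layer. Hence at most $b$ rounds are complete.

Each round changes a token's time by at most two members of $\Gamma$. When the process stops, either the two initial times differ by a member of $\Delta$, or one of them lies in $\theta_\alpha+\Delta$ for some $\alpha$. If some entry of the state lies in none of the sets $\theta_\alpha+\Delta$, take it as $x$. Then (4) follows. ■

Call an assignment of expressions (4) to the nodes of a layer a *shape*. Once the shape is known, only the single time $x$ remains to be specified.

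### 4.3. The bound

**Lemma 4:** With $\Delta$ as in Lemma 3, every node $u$ in the last layer has a label set $\Lambda$ with

$$\log|\Lambda|=O\big(\log n\,[\log(mn)+\log|\Delta|]\big).$$

*Proof.* Build a window graph whose nodes, besides $o$ and $z$, are the triples consisting of a layer, an alternative, and a shape. Join all triples in consecutive layers. An arc from layer $j-1$ to layer $j$ carries the schedule inequalities for three groups of network arcs:

- those from $L_{j-1}$ to $L_j$;
- those from $L_{j-1}$ to deadline parameters;
- those from release parameters to $L_j$.

Arcs from $o$ carry the release inequalities of the first layer. Arcs into $z$ carry the deadline inequalities of the last layer, and require $x_z$ to be at least the time of $u$. After the shapes are substituted, all inequalities have the form (1).

Any solution along an $o$–$z$ path gives a schedule. Conversely, by Lemmas 1 and 3, the earliest schedule of some optimal selection arises in this way. Thus $E_z=\tau_u$. The number $A$ of arcs satisfies $\log A=O(\log(mn)+\log|\Delta|)$.

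Call $\theta$ *generic* if no two of its coordinates differ by an integer. For generic $\theta$, a finite value $\tau_u(\theta)$ has a unique expression $\theta_\alpha+\delta$ with integer $\delta$. A longest path to $u$ in an optimal selection shows that $(\alpha,\delta)$ is a label. Let $\Lambda$ be the finite set of labels obtained in this way.

This is a label set. Indeed, any $\theta$ is a limit of generic vectors with smaller release parameters and larger deadline parameters. Those sufficiently close to $\theta$ have the same feasible selections, so their values of $\tau_u$ converge to $\tau_u(\theta)$.

Now choose one generic vector for each member of $\Lambda$. Every sequence of $M$ reals contains a monotone subsequence of length at least $\sqrt M$ (Erdős and Szekeres 1935). Applying this to each coordinate difference in turn gives a monotone sequence of at least $|\Lambda|^{2^{-d^2}}$ of the chosen vectors. By uniqueness of the label, no two of them lie in the same piece of $E_z$. Lemma 2, with $H\le n+2$, gives the bound. ■

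**Theorem 1:** Fix $k$. On instances of width at most $k$ and braid number at most $b$, where $b\ge1$, procedure FORWARD keeps at most

$$(mn)^{O((b\log n)^{k-1})}$$

states. It finds an optimal selection in time $N^{O((b\log n)^{k-1})}$.

*Proof.* The case $k=1$ is immediate. Lemmas 3 and 4 give, by induction on $w$ and for every fixed $d$,

$$\log\lambda(w,d)=O\big(b^{w-1}(\log n)^w\log(mn)\big).$$

Apply Lemma 3 to the instance itself, with $w=k$ and $d=1$. It gives

$$\log|\Delta|=O\big((b\log n)^{k-1}\log(mn)\big).$$

Two states with the same shape are componentwise comparable. Hence $|S(j,a)|\le(2|\Delta|)^k$ for all $j$ and $a$. ■

The procedure does not need to know $b$, the shapes, or the labels.

## 5. Long braids and NP-hardness

The NP-complete Partition problem asks whether positive integers $x_1,\dots,x_q$ can be divided into two groups of equal sum (Garey and Johnson 1979). Under ETH it cannot be solved in time $2^{o(q)}$, even for numbers of $O(q)$ bits. This follows from the standard reduction from 3-SAT and the sparsification lemma of Impagliazzo et al. (2001).

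**Theorem 2:** Given any skeleton with braid number at least $2q+2$, an instance of Partition with $q$ numbers can be reduced in polynomial time to the design problem on that skeleton, with two alternatives per design node.

*Proof.* Find disjoint paths $R,R'$ and design nodes $a_0,\dots,a_{2q+2}$ in increasing layers, with the even-indexed nodes on $R$ and the others on $R'$. Both paths traverse all layers from that of $a_1$ to that of $a_{2q+1}$.

Put $W=\sum_jx_j$ and $G_i=\{0,1\}$. Within this range of layers, give length $-W$ to all arcs outside $R\cup R'$. Give all remaining arcs of the skeleton length 0. Then make the following changes for $j=1,\dots,q$.

- The arc of $R'$ leaving $a_{2j-1}$ has length $x_j$ if that node selects 1.
- The arc of $R$ leaving $a_{2j}$ has length $x_j$ if that node selects 0.
- Overriding the preceding rules, each arc of the design path between $a_{2j-1}$ and $a_{2j}$ has length $(n+1)W$ if its ends select different alternatives.

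If the last rule applies anywhere, the design path is longer than $W$. Otherwise each $x_j$ is assigned to exactly one of $R,R'$, and every such assignment is possible. Any path using an arc of length $-W$ then has length at most 0.

The portions of $R$ and $R'$ in the chosen range extend to $g_0$–$g_n$ paths through their first and last nodes $a_i$ and the design path. The makespan is thus the larger of the two assigned sums. Its minimum is $W/2$ exactly when Partition has a solution. ■

A *family* is a sequence of skeletons $D_n$ of bounded width, where $D_n$ has $n+1$ layers and can be constructed in time polynomial in $n$. Let $b(n)$ be its braid number. Alternatives and arc lengths remain part of the input.

**Corollary 1:** The design problem on a family has the following properties.

1. If $b(n)\le(\log n)^{O(1)}$, it is solvable in quasi-polynomial time.
2. If $b(n)$ eventually exceeds every fixed power of $\log n$, it has no quasi-polynomial algorithm under ETH.
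3. If $b(n)\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, it is NP-hard.

*Proof.* Parts 1 and 3 follow from Theorems 1 and 2. For part 2, suppose there is an algorithm with running time $2^{O(\log^cN)}$, where $c\ge1$. Given $q$ numbers of $O(q)$ bits, take $n=2^{\lceil q^{1/(2c)}\rceil}$. For large $q$ we have $b(n)\ge2q+2$. Theorem 2 then solves Partition in time $2^{O(\sqrt q)}$. ■

A family is *periodic* if, apart from a bounded number of layers at either end, it repeats a fixed pattern of layers and arcs. This describes a machine that performs the same cycle for each component.

**Corollary 2:** On a periodic family, the design problem is solvable in quasi-polynomial time if the braid number is bounded, and is NP-hard otherwise.

*Proof.* Suppose the braid number is unbounded, and take two paths with sufficiently many switches. There are two layers at the same phase of the cycle in which the paths occupy the same respective positions, and between which both visit a design node. Repeating this section gives $b(n)=\Omega(n)$. Both cases now follow from Corollary 1. ■

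## 6. Short braids and quasi-polynomial lower bounds

We now encode a truth assignment in the decimal digits of two event times. A network with few switches will read these digits by a recursion resembling the Tower of Hanoi.

### 6.1. Blocks and checkers

A *lane* is a path of fixed nodes, joined by arcs of length 0, on which every outside arc enters no later than any outside arc leaves. A lane acts as one event stretched over several layers, so we assign it a single time. In our construction, no arc joins different lanes. For now we allow rational lengths and omit some arcs of the design path.

A *block* is a network occupying consecutive layers, with arcs into one external lane, its *portal*. Its first and last layers consist of design nodes with one alternative, the *entry* and the *exit*.

Let $t,\theta,t'$ be the times of the entry, portal, and exit. The block *realizes* a set $Y$ of pairs if some selection has a schedule with these times exactly when

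$$t+y_1\le\theta,\qquad t+y_2\le t'\qquad\text{for some }(y_1,y_2)\in Y. \tag{6}$$

Reversing all arcs gives a *reversed block*, for which the condition is

$$\theta+y_1\le t',\qquad t+y_2\le t'\qquad\text{for some }(y_1,y_2)\in Y. \tag{7}$$

Blocks are put in series by identifying each exit with the next entry. For given portal times, a series *sends* $t$ to its least possible exit time. Entering earlier is never worse, so these maps compose.

A *code* of length $\ell$ is a set

$$X=\Big\{\sum_{j\in J}y_j10^j:\ y_j\in Y_j\Big\},$$

where $J$ consists of $\ell$ consecutive nonnegative integers and $\emptyset\ne Y_j\subseteq\{0,1\}$. For $\kappa\ne0$, put

$$X(\kappa,\gamma)=\{(\kappa x-\gamma,\,-\kappa x):x\in X\}.$$

A *checker* for $X$ is a network that receives arcs from an external lane $O$ and sends arcs to external lanes $P$ and $M$. Some selection must have a schedule with lane times $t_O,t_P,t_M$ exactly when

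$$t_O+x\le t_P,\qquad t_O-x\le t_M\qquad\text{for some }x\in X. \tag{8}$$

We use two kinds of blocks realizing $X(\kappa,\gamma)$.

- A block of *depth 0* has one design node between its entry and exit, with alternatives $x\in X$. Its incoming arc has length 0. Its arcs to the portal and the exit have lengths $\kappa x-\gamma$ and $-\kappa x$.
- A block of *depth $h\ge1$* is obtained from a checker of depth $h$, as constructed below. Multiply all lengths by $|\kappa|$. Join a new entry to $O$ and join $M$ to a new exit, by arcs of length 0. Use $P$ as the portal, and subtract $\gamma$ from all arcs entering it. If $\kappa<0$, interchange the roles of $P$ and $M$.

### 6.2. Construction of a checker

**Lemma 5:** Let $r\ge2$ and $h\ge1$. Every code $X$ of length $r^{h+1}$ has a checker, said to have *depth $h$*, of the following form. It consists of at most $4^r$ blocks or reversed blocks of depth $h-1$, for codes of length $r^h$. They are placed one after another, with an idle design node at each end of the row. Their portals are among $O,P,M$. The underlying graph depends only on $r$ and $h$.

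*Proof.* The required blocks exist by induction on $h$. Split the digit positions into $r$ equal intervals, most significant first, and write $X=X_1+\dots+X_r$ accordingly. Let $9\varepsilon_i$ be the smallest power of 10 in the $i$th interval. Distinct members of $X_i$ differ by at least $9\varepsilon_i$, and

$$0\le x\le\varepsilon_{i-1}-\varepsilon_i\qquad(x\in X_i,\ i\ge2). \tag{9}$$

Normalize the lane times as $t_O=0$, $t_P=z^+$, and $t_M=-z^-$. Call $s=x_1+\dots+x_i$, with $x_j\in X_j$, an *$i$-prefix* if both $z^+$ and $z^-$ lie in $[s,s+\varepsilon_i]$. We regard 0 as a 0-prefix and put $\varepsilon_0=\infty$. By (9), dropping the last summand of an $i$-prefix gives an $(i-1)$-prefix.

*Step 1: Changing the coefficient of a prefix.* For $a,a'\in\{-1,0,1\}$, we construct a series $\mathrm{MOVE}_i(a,a')$ of at most $4^i-1$ blocks. It does not depend on $z^\pm$, and it sends

$$as+e\quad\text{to}\quad a's+e \tag{10}$$

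whenever $s$ is an $i$-prefix and $|e|\le\varepsilon_i$.

For $i=0$ the series is empty. For $i\ge1$, write $s=s'+x_i$. Two operations change the coefficient $p$ in a time

$$t=cs'+px_i+e .$$

A *push* applies when $c=\pm1$ and $p\in\{0,c/2\}$. It is a block realizing $X_i(c-p,2\varepsilon_i)$, with portal $P$ if $c=1$ and $M$ if $c=-1$. Write the portal time as $cz$, so that $z\in\{z^+,z^-\}$. By (6), the option $x\in X_i$ is available exactly when

$$(c-p)(x-x_i)\le2\varepsilon_i+c(z-s)-e .$$

The right side lies in $[0,4\varepsilon_i]$. If the left side is positive, it is at least $4.5\varepsilon_i$. The available options are therefore those with $(c-p)x\le(c-p)x_i$. The exit time $t-(c-p)x$ is smallest for $x=x_i$, so a push replaces $p$ by $2p-c$.

A *pull* applies when $c=0$ and $p=\pm1$. It is a reversed block for $X_i(p/2,\varepsilon_i)$, with portal $O$. By (7), option $x$ gives the exit time

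$$\max\{px/2-\varepsilon_i,\ px_i+e-px/2\}.$$

For $x=x_i$ this equals $px_i/2+e$, and the two terms differ by at most $2\varepsilon_i$. Any other option raises one of them by at least $4.5\varepsilon_i$. Thus a pull replaces $p$ by $p/2$.

These operations provide all steps of the cycle

$$0\to1\to\tfrac12\to0\to-1\to-\tfrac12\to0 .$$

We can therefore take $p$ from $a$ to $a'$ in at most three steps. Before each step, use $\mathrm{MOVE}_{i-1}$ to give $s'$ the required coefficient $c$. After the last step, use it to give $s'$ the coefficient $a'$. These calls are valid because $|px_i+e|\le\varepsilon_{i-1}$ by (9). The number of blocks is at most $4(4^{i-1}-1)+3=4^i-1$.

*Step 2: Testing the digits.* Let $\mu_i$ and $\nu_i$ be the minimum and maximum of $X_{i+1}+\dots+X_r$, with $\mu_r=\nu_r=0$. By (9), $0\le\mu_i\le\nu_i\le\varepsilon_i$.

The checker consists of tests $1,\dots,r$, placed in successive ranges of layers and connected only through the three lanes. Test $i$ consists of the following, in series:

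1. an arc of length 0 from $O$;
2. $\mathrm{MOVE}_{i-1}(0,-1)$;
3. a block realizing $X_i(-1,\nu_i)$, with portal $M$;
4. $\mathrm{MOVE}_{i-1}(-1,1)$;
5. an arc of length $\mu_i$ into $P$.

Together the tests use at most $\sum_i2\cdot4^{i-1}\le4^r$ blocks.

Suppose $s$ is an $(i-1)$-prefix. If option $x$ is used in item 3, the successive earliest times are $0,\ -s,\ -s+x,\ s+x$. Test $i$ is therefore feasible exactly when

$$z^-\le s+x+\nu_i,\qquad s+x+\mu_i\le z^+\qquad\text{for some }x\in X_i. \tag{11}$$

*Step 3: Correctness.* Condition (8) says that $z^-\le x\le z^+$ for some $x\in X$. If it holds, we may decrease $t_P$ and $t_M$ until $z^+=z^-=x$. All partial sums of $x$ are then prefixes, and all tests are feasible by (11).

Conversely, suppose all tests are feasible but (8) fails. If $z^+<z^-$, replace both by a number between them that is not in $X$. This increases $t_P$ and $t_M$, so it preserves feasibility. We may thus assume that $I=[z^-,z^+]$ is a nonempty interval disjoint from $X$.

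Start with the 0-prefix. Given an $(i-1)$-prefix $s$, condition (11) shows that $I$ meets $[s+x+\mu_i,\ s+x+\nu_i]$ for some $x\in X_i$. Both endpoints of this interval belong to $X$, so $I$ lies strictly between them. In particular, $s+x$ is an $i$-prefix. For $i=r$ the two endpoints coincide, a contradiction. ■

**Lemma 6:** Consider a row of checkers of depth $h$ that share their three external lanes, or the reversal of such a row. Add the omitted arcs of the design path. Within the layers of this row, two node-disjoint paths make at most $2h-1$ switches.

*Proof.* Call the design nodes and internal lanes of the row its *body*. In these layers, each external lane only sends arcs to the body or only receives arcs from it. Each path is therefore in the body during an interval of layers.

Let $I$ be the intersection of these two intervals. If $I$ is empty, there is at most one switch. Otherwise the body has at least two nodes in every layer of $I$. It has only one node in the idle layers, in the end layers of the blocks, and throughout blocks of depth 0. Hence $h\ge2$, and $I$ lies within a single checker of depth $h-1$, possibly reversed.

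Only one path can be in the body before $I$, and only one after $I$. By induction, there are at most $(2h-3)+2$ switches. ■

### 6.3. The lower bound

**Theorem 3:** Fix $h\ge1$. Under ETH, the design problem for width at most $2h+2$ and braid number at most $4h+1$ has no algorithm with running time $N^{o(\log^hN)}$.

*Proof.* Take a 3-SAT formula. Add unused variables so that their number is $\ell=r^{h+1}$ for some $r\ge2$; this increases it by at most a constant factor. Let $X$ be the code of length $\ell$ with all digits free. Its members represent truth assignments, and the assignments satisfying a given literal also form a code.

For each clause, take the checkers of depth $h$ for its three literals. They have the same underlying graph, and all their arcs between fixed nodes have length 0. Merge them by taking the disjoint union of their alternatives at each design node. We will force all design nodes of a merged checker to use the same literal.

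Place the merged checkers in a row, with common lanes $O,P,M$, and join $g_0$ to $O$. Follow them by a reversed checker for $X$. Identify its $P$-lane with $M$ and its $M$-lane with $P$, and join its third lane to $g_n$. The two joining arcs have length 0.

Give both $g_0$ and $g_n$ time 0. By (8), a schedule exists exactly when there are lane times and an $x\in X$ such that, for each clause $C$, some assignment $x_C$ satisfying $C$ obeys

$$x_C\le t_P\le x,\qquad -x_C\le t_M\le-x .$$

These inequalities force $x_C=x$. A makespan of at most 0 is therefore attainable exactly when the formula is satisfiable.

To obtain an instance as in Definition 2, multiply all lengths by $9\cdot2^h$, which makes them integers. Let $W$ be an integer exceeding the sum, over all arcs, of their largest absolute lengths. Add the omitted design arcs with length $-W$, so that any path using one has negative length. Within each merged checker, give a design arc length $(n+1)W$ whenever its ends use different literals. Such a selection makes the design path positive. Finally, delete the unreachable initial parts of lanes.

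A layer contains one design node, at most three outer lanes, and at most two lanes for each of $h-1$ levels of nested blocks. The width is at most $2h+2$. By Lemma 6, each half of the network contributes at most $2h-1$ switches. The source, the sink, and the junction of the halves add at most three. The braid number is thus at most $4h+1$.

There are $O(\ell^3)$ clauses, each checker has $2^{O(rh)}$ layers, and $m\le3\cdot2^r$. All lengths have $O(\ell+rh)$ bits. The instance therefore has size $N=2^{O(rh)}$ and can be constructed in time $2^{O(rh)}$. An algorithm as in the statement would solve 3-SAT in time $2^{o(r^{h+1})}=2^{o(\ell)}$. ■

*Remark:* By (8), a checker for $X$ produces at least $2^\ell$ efficient states. For procedure FORWARD, the lower bound therefore holds without ETH. Also, taking $r=2$ and letting $h$ grow makes the reduction polynomial. The problem is thus NP-hard when width and braid number are both $O(\log N)$, so the width bound cannot be dropped from our quasi-polynomial result unless ETH fails.

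### 6.4. A case with matching bounds

Say that an instance has *$d$ milestones* if its fixed nodes form at most $d$ disjoint lanes, with no arcs between different lanes. This represents a design path together with at most $d$ outside events. Each waits for certain design nodes and releases certain later ones.

**Theorem 4:** For fixed $d$, the design problem with $d$ milestones is solvable in time $N^{O(\log N)}$. For $d\ge4$, it has no $N^{o(\log N)}$ algorithm under ETH.

*Proof.* For $h=1$, the instances in Theorem 3 have four milestones. This gives the lower bound.

For the upper bound, extend all lanes to layer $n$ and run FORWARD. Consider $T\in S(j,a)$, and let $\theta_\beta$ be its entry on lane $\beta$. Form a parametric network of width 1 on $g_0,\dots,g_j$. It retains the release parameter $\theta_0=0$. Each lane present in layer $j$ becomes a release parameter and a deadline parameter, both of value $\theta_\beta$. These inherit the lane's arcs within layers $0,\dots,j$.

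A lane has reached its final time when it first releases a design node. The selection giving $T$ is therefore feasible in this network, with the same time at $g_j$. Replace it by a regular selection using Lemma 1, and let $t$ be the new earliest schedule. In the original network, the new selection has a state no larger than $T$, and hence equal to $T$.

Consequently, each lane $\beta$ has an incoming arc from some $g_i$, of length $c$, with $\theta_\beta=t(g_i)+c$. By regularity, $t(g_i)$ is the optimum in the width-1 network cut off at layer $i$, with its last alternative prescribed. Lemma 4 gives

$$\theta_\beta=\theta_\alpha+\delta+c, \tag{12}$$

where $(\alpha,\delta)$ belongs to a label set of size $(mn)^{O(\log n)}$. The entry of $T$ at $g_j$ has a similar expression.

In (12), either $\alpha=0$, or lane $\alpha$ receives its last arc in an earlier layer than lane $\beta$ does. These equations therefore determine $T$ recursively. There are at most $d+1$ of them, each specified by a layer, an alternative, and a label. Hence $|S(j,a)|\le(mn)^{O(\log n)}$. ■

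## 7. Conclusions

For PERT/CPM networks of bounded width with one design path, the source of NP-hardness is a pair of disjoint paths that repeatedly take turns on the design path. A polynomial number of switches makes the problem NP-hard. With a polylogarithmic number, forward dynamic programming runs in quasi-polynomial time for arbitrary integer arc lengths. Every periodic machine in this model falls into one of these two cases. Under ETH, bounded width and bounded braid number also yield an infinite hierarchy of problems that are neither polynomial nor NP-hard.

Two questions are not settled here. For width $k\ge4$ and a sufficiently large constant braid number, the best power of $\log N$ in the exponent lies, under ETH, between $\lfloor k/2\rfloor-1$ and $k-1$. Also, our lower-bound networks are not periodic. It is possible that every periodic family with bounded braid number admits a polynomial algorithm, as the Fuji machine does.
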